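\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\def\moo{\{-1,1\}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\eps{\epsilon}
\def\opt{\operatorname{opt}}
\def\err{\operatorname{err}}
\def\falsep{\operatorname{false}_+}
\def\falsen{\operatorname{false}_-}
\def\adegp{\widetilde{\deg}_+}
\def\adegn{\widetilde{\deg}_-}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\MAJ}{MAJ}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Fully Reliable Learning Can Be Exponentially Easier\\ than Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanade and Thaler (2014) learned majorities fully reliably, under every
distribution, in time $2^{\tilde O(\sqrt n)}$. They offered this as evidence that
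fully reliable learning is easier than agnostic learning. We determine how large
the gap between the two models can be. Our main theorem is that \emph{every}
concept class with polynomial-length descriptions becomes fully reliably
learnable, under all distributions and with polynomially many statistical
queries, once each concept is changed on an inverse-polynomial fraction of its
inputs. The learner runs in polynomial time if the concepts can be evaluated
efficiently.

This gives an unconditional separation of $\poly(n)$ versus $2^{\Omega(n)}$
between fully reliable and agnostic learning in the statistical query model. For
unrestricted algorithms it gives a separation from any one-way function. It also
gives a class that is learnable under all distributions with polynomially many
statistical queries, although linear classifiers over any $2^{n/2}$ features
have average error $1/2-o(1)$ on it.

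In contrast, one-sided polynomial approximations cannot produce such a gap: a
function whose two one-sided approximate degrees are at most $d$ has a decision
tree of depth $O(d^6)$. We also answer, in the negative, the two questions about
halfspaces and majorities that close the paper of Kanade and Thaler.
\end{abstract}

\section{Introduction}

A classifier that screens patients or approves payments is often judged by one
kind of mistake far more than by the other. Kalai, Kanade and Mansour~\cite{KKM}
modeled this as \emph{reliable learning}. A positive reliable learner must make
almost no false positive errors. Its false negative rate is compared with that of
the best concept that makes no false positive errors at all. A negative reliable
learner exchanges the two labels. A \emph{fully reliable} learner avoids both
kinds of error by abstaining, and must abstain about as rarely as the concept
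class allows.

Agnostic learning implies reliable learning in all three senses~\cite{KKM}. The
converse is most interesting for fully reliable learning. Suppose that a class
can be learned when an adversary corrupts one label at will, whichever label that
is and whatever the distribution. Can it then be learned when the adversary
corrupts both?

Kanade and Thaler~\cite{KT} gave the first evidence that the two tasks differ.
They used one-sided polynomial approximations to learn majorities fully reliably
in time $2^{\tilde O(\sqrt n)}$, whereas pointwise approximation of majority
requires degree $\Omega(n)$. This gap is quadratic in the exponent, that is,
quasi-polynomial. It leaves open whether a fast fully reliable learner, if it is
robust enough to be run with statistical queries, always yields a reasonably fast
agnostic one.

\subsection{Our Contributions}

We show that it does not. In fact, fully reliable learnability places almost no
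restriction on what a class looks like on average. Our results are as follows.

\begin{itemize}
\item \textbf{Every class is close to a reliably learnable one}
(Theorem~\ref{thm:main}). Given any $2^k$ functions on $\moo^n$, one can change
each on at most a $\delta$ fraction of the inputs so that the new class is fully
reliably learnable under every distribution with statistical query (SQ)
complexity $\poly(n,k,1/\delta,1/\eps)$.

\item \textbf{An exponential separation} (Corollaries~\ref{cor:sq}--\ref{cor:crypto}).
Some class is fully reliably learnable by a polynomial-time SQ algorithm, while
agnostic learning has SQ complexity $2^{\Omega(n)}$. The lower bound holds under
the uniform distribution, with $\opt\le 1/\poly(n)$, and for weak learning. An
exponential gap also occurs for a family of majorities on a restricted domain. If
one-way functions exist, a superpolynomial gap holds for all algorithms.

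\item \textbf{No linear representation is needed} (Corollary~\ref{cor:dim}). Some
class has polynomial fully reliable SQ complexity, yet linear classifiers over
any $2^{n/2}$ features have average error $1/2-o(1)$ on it.

\item \textbf{The polynomial method gives at most a quasi-polynomial gap}
(Theorem~\ref{thm:dt}). If both one-sided approximate degrees of $f$ are at most
$d$, then $f$ has a decision tree of depth $O(d^6)$.

\item \textbf{The two closing questions of~\cite{KT}}
(Theorems~\ref{thm:halfspace} and~\ref{thm:weight}). They ask whether halfspaces
of weight $2^{n^{1-\Omega(1)}}$ have one-sided approximate degree $o(n)$, and
whether degree can be traded for weight in one-sided approximations of majority.
We show that weight $O(n^2)$ can already force degree $\Omega(n)$, and that
majority needs weight $2^{\Omega(\sqrt n)}$ at every degree.
\end{itemize}

For a single known distribution the first result would be trivial: write the name
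of the concept on a few of its inputs. The difficulty is that the distribution
may depend on the concept. It may avoid the modified inputs, and the examples of
one label may be arbitrary. We therefore modify each concept so that \emph{every}
sufficiently spread distribution on which it is constant reveals its name, up to
a short list.

To do this, we attach pseudorandom features to the inputs and index the features
by the points of a plane over a finite field. Each concept owns the features on
the graph of a polynomial. When one of its rare features is present, the concept
is replaced by a majority of its balanced features. A distribution that avoids the
rare features exposes the graph through their absence. A distribution that
contains one of them must, on those inputs, keep a sum of features on one side of
zero, and this distorts the first two moments along the graph. A spread
distribution can distort only a few features in total, so Reed--Solomon list
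decoding recovers the graph in both cases.

\subsection{Related Work}

Two other separations between reliable and agnostic learning are closely related.
Kalai and Kanade~\cite{KK} showed that reliable learning is equivalent to learning
under arbitrary covariate shift, and observed that Gaussian elimination learns
parities in these models. This separates them from agnostic learning if noisy
parities are hard. That separation rests on a specific assumption, and it
disappears in the SQ model, where parities are hard even without noise.
Diakonikolas, Ren and Zarifis~\cite{DRZ} separated the two models for halfspaces
under the Gaussian distribution, and Diakonikolas, Iakovidis, Kane and
Ma~\cite{DIKM} extended this to richer classes. Their learners depend on the
marginal distribution, whereas ours handles every distribution.

Our learner draws information from the distribution of the inputs as well as from
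their correlation with the labels. Feldman~\cite{Feldman} characterized SQ
complexity in this generality. Diakonikolas, Kane and Ren~\cite{DKR} used such
queries to beat polynomial regression for disjunctions. Building on their
subexponential algorithm, Patel~\cite{Patel} separated distribution-free SQ
learning from dimension complexity, the number of features needed to represent a
class by linear classifiers. Corollary~\ref{cor:dim} gives an exponential
separation, which holds for reliable learning and against representations that
are only weakly correct on average. The use of graphs of polynomials as a set
system comes from Nisan and Wigderson~\cite{NW}.

One-sided approximate degree in the form used here is due to Bun and
Thaler~\cite{BT}. Sherstov~\cite{SherstovDNF} showed that \emph{one} of the two
one-sided degrees can be constant while the approximate degree is nearly linear,
so Theorem~\ref{thm:dt} needs both. That theorem is an approximate analogue of the
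result of Kothari, Kovacs-Deak, Wang and Yang~\cite{KKWY} that rational degree and
degree are polynomially related. We borrow from them the idea of working at an
input where a polynomial is largest, and from Beals et al.~\cite{BBCMW} the
strategy of querying certificates. Theorems~\ref{thm:halfspace}
and~\ref{thm:weight} are short applications of techniques of
Sherstov~\cite{SherstovInt,SherstovHardest} and of Krause and Pudl\'ak~\cite{KP},
respectively.

\subsubsection*{Organization}

Section~\ref{sec:prelim} gives definitions and the published results that we use.
Section~\ref{sec:alg} proves the main theorem, and Section~\ref{sec:sep} derives
the separations. Section~\ref{sec:limits} treats one-sided polynomial
approximations and can be read independently of Sections~\ref{sec:alg}
and~\ref{sec:sep}. We close with open problems.

\section{Preliminaries and Definitions}
\label{sec:prelim}

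Let $X=\moo^n$. We set $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ otherwise. A
distribution on $X$ is \emph{$K$-spread} if no point has probability above $1/K$.
For integer $K$, every such distribution is a convex combination of uniform
distributions on $K$-element sets.

\subsection{Reliable Learning}

For a distribution $D$ on $X\times\moo$ and a function $h:X\to\moo$, write
\[
\falsep(h)=\Pr_D[h(x)=1,\ y=-1],\qquad \falsen(h)=\Pr_D[h(x)=-1,\ y=1],
\]
and let $\err(h)$ be their sum. An \emph{agnostic} learner for a class $C$ must
output $h$ with $\err(h)\le\opt+\eps$, where $\opt=\min_{c\in C}\err(c)$.

Let $C^+(D)$ consist of the concepts with $\falsep(c)=0$, together with the
constant $-1$. Let $C^-(D)$ consist of those with $\falsen(c)=0$, together with
the constant $1$. Put $\opt^+=\min_{c\in C^+(D)}\falsen(c)$ and
$\opt^-=\min_{c\in C^-(D)}\falsep(c)$.

\begin{definition}[Reliable Learning~\cite{KKM}]
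For every $D$ and $\eps\in(0,1)$, the three learners must do the following.
\begin{enumerate}
\item A positive reliable learner outputs $h$ with $\falsep(h)\le\eps$ and
$\falsen(h)\le\opt^++\eps$.
\item A negative reliable learner outputs $h$ with $\falsen(h)\le\eps$ and
$\falsep(h)\le\opt^-+\eps$.
\item A fully reliable learner outputs $h:X\to\{-1,?,1\}$ with
$\Pr[h(x)=-y]\le\eps$ and $\Pr[h(x)={?}]\le\opt^?+\eps$. Here $\opt^?$ is the
least value of $\Pr[c_+(x)\ne c_-(x)]$ over $c_+\in C^+(D)$ and $c_-\in C^-(D)$.
\end{enumerate}
\end{definition}

The first two learners together give the third~\cite{KKM}. Run both with parameter
$\eps/4$, and abstain where their hypotheses $h_+$ and $h_-$ differ. The error is
at most $\eps/2$. The probability of abstaining is at most
$\err(h_+)+\err(h_-)\le\opt^++\opt^-+\eps=\opt^?+\eps$.

\subsection{Statistical Queries}

An SQ algorithm~\cite{Kearns} submits functions $\phi:X\times\moo\to[-1,1]$ and
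receives arbitrary values within a tolerance $\tau$ of $\E_D\phi$. Its \emph{SQ
complexity} is the larger of the number of queries and $1/\tau$. It can be
simulated from random examples with polynomial overhead.

We often condition on an event of probability at least $\beta$. A conditional
expectation is then obtained to within $\eta\le1$ as the ratio of two queries of
tolerance $\eta\beta/4$.

\subsection{One-sided Approximating Polynomials}

A polynomial $p$ is a \emph{positive one-sided approximation} of $f:X\to\moo$ if
$p\ge2/3$ on $f^{-1}(1)$ and $|p+1|\le1/3$ on $f^{-1}(-1)$. It is a \emph{negative}
one-sided approximation if $-p$ is a positive one for $-f$. The least degrees of
such polynomials are $\adegp(f)$ and $\adegn(f)$. The \emph{weight} of a polynomial
is the sum of the absolute values of its coefficients. The weight of a halfspace
is the least weight of an integer affine form that defines it.

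\subsection{Tools}

\begin{fact}[List decoding~\cite{GS}]\label{fact:gs}
Given $k\ge1$ and a set of $m$ points in $\F_q^2$, one can list, in time
$\poly(k,q)$, all polynomials of degree less than $k$ whose graphs contain more
than $\sqrt{2km}$ of the points.
\end{fact}

\begin{fact}[Hypercontractivity; see~{\cite[Chapter 9]{OD}}]\label{fact:hyper}
If $Z$ is a polynomial of degree at most $2$ in independent uniform signs, then
$\|Z\|_r\le(r-1)\|Z\|_2$ for all $r\ge2$.
\end{fact}

\begin{fact}[Nisan and Szegedy~\cite{NS}]\label{fact:ns}
There is a constant $c_0$ with the following property. Let $r$ be a polynomial of
degree at most $d$ with $|r|\le1$ on $\{0,1\}^t$. If $r(0)=1$ and $|r(e_i)|\le1/3$
for every unit vector $e_i$, then $t\le c_0d^2$.
\end{fact}

\section{Learning Algorithms}
\label{sec:alg}

\begin{theorem}\label{thm:main}
Let $g_w:X\to\moo$, for $w\in\{0,1\}^k$, be arbitrary functions, and let
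$0<\delta\le1$. There are functions $f_w:X\to\moo$ with the following properties.
\begin{enumerate}
\item Each $f_w$ differs from $g_w$ on at most a $\delta$ fraction of $X$.
\item The class $C=\{f_w\}$ is positive, negative and fully reliably learnable
under every distribution, with SQ complexity $\poly(n,k,1/\delta,1/\eps)$.
\item The modification is determined by a seed of $\poly(n,k,1/\delta)$ bits that
does not depend on the $g_w$. A uniformly random seed works with probability at
least $9/10$. Given the seed and an oracle for $(w,x)\mapsto g_w(x)$, both the
learner and the evaluation of $f_w$ take polynomial time.
\end{enumerate}
\end{theorem}

\subsection{The Construction}

We make no attempt to optimize the polynomials. Let $B=12(n+k+4)$, and let $q$ be
the least power of two exceeding $2^{18}kB^{12}/\delta$. Let $\rho$ be the power of
two in $(\delta/(4q),\delta/(2q)]$, and put $K=q^4$.

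Features are indexed by $I=\F_q^2$. Each $x\in X$ receives uniform signs $a_i(x)$
and bits $b_i(x)\in\{0,1\}$ with $\Pr[b_i(x)=1]=\rho$, for $i\in I$. For a fixed
$x$, these $2q^2$ variables are independent. The feature vectors of distinct
inputs are $K$-wise independent. To achieve this, read the features of $x$ from
the value at $x$ of a random polynomial of degree less than $K$ over $\F_{2^\ell}$,
where $\ell=\max\{n,\,q^2(1+\log_2(1/\rho))\}$. This polynomial is the seed.

For $w=(w_0,\dots,w_{k-1})\in\{0,1\}^k$, let $S_w\subseteq I$ be the graph of
$t\mapsto\sum_jw_jt^j$ over $\F_q$, so that $|S_w|=q$. Define
\[
u_w(x)=\sum_{i\in S_w}a_i(x),\qquad h_w(x)=\sgn(u_w(x)),\qquad
f_w(x)=\begin{cases}h_w(x)&\text{if $b_i(x)=1$ for some $i\in S_w$,}\\
g_w(x)&\text{otherwise.}\end{cases}
\]
If $2^n<K$, we instead take $f_w=g_w$. There are then no $K$-spread distributions,
and the learner below never reaches its decoding step. We therefore assume
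$2^n\ge K$ in the three lemmas that follow.

Let $\Phi(x)$ be the vector of all $a_i(x)$ and all products $a_i(x)a_j(x)$ over
unordered pairs $i\ne j$. Its dimension is at most $q^4=K$. The important point in
the next lemma is that the bound in (c) does not grow with $q$.

\begin{lemma}\label{lem:seed}
With probability at least $9/10$ over the seed, all of the following hold.
\begin{enumerate}
\item[(a)] Each $b_i$ equals $1$ on at most a $2\rho$ fraction of $X$.
\item[(b)] $|u_w(x)|\le B\sqrt q$ for all $w$ and $x$.
\item[(c)] $\|\E_\mu\Phi\|_2\le B$ for every $K$-spread distribution $\mu$.
\item[(d)] For every $K$-spread $\mu$, fewer than $B/\rho$ indices $i$ satisfy
$\Pr_\mu[b_i=1]\le\rho/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By pairwise independence and Chebyshev's inequality, (a) fails with probability at
most $q^2/(\rho2^n)\le4/(\delta q)\le2^{-16}$. By Hoeffding's inequality, (b) fails
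with probability at most $2^{n+k+1}e^{-B^2/2}$.

For (c), convexity of the norm lets us consider only uniform distributions on
$K$-element sets $T\subseteq X$. There are at most $2^{nK}$ such sets. Fix $T$ and
a unit vector $\theta$. The variables $Z_x=\langle\theta,\Phi(x)\rangle$, for
$x\in T$, are independent, and each has $\E Z_x^2=1$. Fact~\ref{fact:hyper} gives
$\E|Z_x|^r\le r^r\le e^rr!$ for every integer $r\ge1$, so
$\E\exp(Z_x/(2e))\le2$. Hence
\[
\Pr\Big[\frac1K\sum_{x\in T}Z_x\ge\frac B2\Big]\le2^Ke^{-KB/(4e)}\le2^Ke^{-(n+4)K}.
\]
The unit sphere has a $1/2$-net of size at most $5^K$, and the norm of a vector is
at most twice its largest inner product with a point of the net. Thus (c) fails
with probability at most $(10e^{-4})^K$.

For (d), fix $T$ and a set $J\subseteq I$ of size $B/\rho$. The sum
$\sum_{x\in T}\sum_{i\in J}b_i(x)$ has independent terms and mean $KB$. By the
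Chernoff bound, it is at most $KB/2$ with probability at most
$e^{-K B/8}\le e^{-(n+4)K}$. There are at most $2^K$ sets $J$. So, except with
probability $(2e^{-4})^K$, the sum exceeds $KB/2$ for all $T$ and $J$. By convexity,
$\sum_{i\in J}\Pr_\mu[b_i=1]>\rho|J|/2$ then holds for every $K$-spread $\mu$ and
every such $J$. This gives (d).
\end{proof}

Fix a seed satisfying Lemma~\ref{lem:seed}. By (a), $f_w$ and $g_w$ differ on at
most a $2\rho q\le\delta$ fraction of $X$, which is the first claim of
Theorem~\ref{thm:main}.

\subsection{Decoding from Examples of One Label}

We first decode the majorities $h_w$, and then the concepts $f_w$. Both algorithms
use only statistical queries to an unlabeled distribution $\mu$. Their running
time, list size and SQ complexity are $\poly(q)$.

\begin{lemma}\label{lem:maj}
Given a $K$-spread $\mu$, one can compute a list containing every $w$ for which
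$h_w$ is constant on the support of $\mu$.
\end{lemma}

\begin{proof}
Write $v_i=\E_\mu a_i$ and $v_{ij}=\E_\mu a_ia_j$, and give each feature the score
\[
s_i=\Big(v_i^2+\sum_{j\ne i}v_{ij}^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:seed}(c),
\begin{equation}\label{eq:total}
\sum_{i\in I}s_i^2\le2B^2.
\end{equation}

Suppose that $h_w$ is constant on the support of $\mu$. Then $u_w$ is either
nonnegative or nonpositive throughout the support. Lemma~\ref{lem:seed}(b)
therefore gives $\E_\mu u_w^2\le B\sqrt q\,|\E_\mu u_w|$. On the other hand,
$\E_\mu u_w^2=q+\sum_{i\in S_w}\sum_{j\in S_w\setminus\{i\}}v_{ij}$. Applying
Cauchy--Schwarz to each inner sum, we get
\[
q\le B\sqrt q\sum_{i\in S_w}|v_i|+\sum_{i\in S_w}\sum_{j\in S_w\setminus\{i\}}|v_{ij}|
\le2B\sqrt q\sum_{i\in S_w}s_i.
\]
So the scores on $S_w$ sum to at least $\sqrt q/(2B)$.

Let $\gamma=1/(4B\sqrt q)$. The scores on $S_w$ that are below $\gamma$ contribute
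at most $\sqrt q/(4B)$, so the others contribute at least $\sqrt q/(4B)$. By
Cauchy--Schwarz and \eqref{eq:total},
\begin{equation}\label{eq:agree}
|\{i\in S_w:s_i\ge\gamma\}|\ge\frac{q}{32B^4}.
\end{equation}

The algorithm estimates every $v_i$ and $v_{ij}$ to within $\gamma/(4q)$. Each score
is the norm of $q^2$ of these numbers, so it is then known to within $\gamma/4$.
Let $I^*$ be the set of features whose estimated score is at least $3\gamma/4$. This
set contains every $i$ with $s_i\ge\gamma$, and all its members have
$s_i\ge\gamma/2$. By \eqref{eq:total}, $|I^*|\le8B^2/\gamma^2=128B^4q$. Since
$q>2^{18}kB^{12}$, inequality \eqref{eq:agree} gives
\[
|S_w\cap I^*|\ge\frac q{32B^4}>16B^2\sqrt{kq}\ge\sqrt{2k|I^*|}.
\]
Fact~\ref{fact:gs}, applied to $I^*$, produces the list. Polynomials with
coefficients outside $\{0,1\}$ are discarded.
\end{proof}

\begin{lemma}\label{lem:decode}
Let $K'=4K/\rho$. Given a $K'$-spread $\mu$, one can compute a list containing every
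$w$ for which $f_w$ is constant on the support of $\mu$.
\end{lemma}

\begin{proof}
Estimate each $\Pr_\mu[b_i=1]$ to within $\rho/8$, and let $J$ be the set of indices
whose estimate is below $3\rho/8$. Lemma~\ref{lem:seed}(d) gives
$|J|<B/\rho<4Bq/\delta$, and hence $q>\sqrt{2k|J|}$. So Fact~\ref{fact:gs}, applied
to $J$, lists every $w$ with $S_w\subseteq J$.

Each $i\notin J$ has $\Pr_\mu[b_i=1]\ge\rho/4$. The distribution $\mu_i$ obtained by
conditioning on $b_i=1$ is therefore $K$-spread, and we can simulate queries to it.
Apply Lemma~\ref{lem:maj} to each such $\mu_i$, and output the union of all the
lists.

Suppose that $f_w$ is constant on the support of $\mu$. If $S_w\subseteq J$, then
$w$ is on the first list. Otherwise choose $i\in S_w\setminus J$. On the support of
$\mu_i$ we have $f_w=h_w$, so $w$ is on the list for $\mu_i$.
\end{proof}

\subsection{From Decoding to Reliable Learning}

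\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to give the learner. We describe the positive reliable one.
Lemma~\ref{lem:decode} treats the two labels alike, so the negative reliable learner
is obtained by exchanging them. Together they give the fully reliable learner.

\smallskip\noindent\textbf{Description of Algorithm.}
Write $\nu(x)=D(x,-1)$, and let $\tau=\eps/(2K')$.
\begin{enumerate}
\item Find a set $H\subseteq X$ that contains every $x$ with $\nu(x)\ge\tau$ and no
$x$ with $\nu(x)<\tau/2$. To do so, extend prefixes one bit at a time. Estimate the
$\nu$-mass of each extension to within $\tau/4$, and keep it if the estimate is at
least $3\tau/4$.

\item Estimate $\beta=\nu(X\setminus H)$ to within $\eps/4$. If the estimate is at
most $3\eps/4$, output the hypothesis that is $-1$ on $H$ and $1$ elsewhere.

\item Otherwise, let $\mu$ be the distribution of $x$ given $y=-1$ and $x\notin H$.
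Apply Lemma~\ref{lem:decode} to $\mu$. The candidates are the listed concepts $f_w$
and the constant $-1$.

\item Estimate both error rates of every candidate to within $\eps/2$. Among the
candidates whose estimated false positive rate is at most $\eps/2$, output one with
the least estimated false negative rate.
\end{enumerate}

\noindent\textbf{Running Time.}
Step 1 keeps at most $2/\tau$ prefixes of each length. If Step 3 is reached, then
$\beta\ge\eps/2$, so queries to $\mu$ can be simulated. The SQ complexity and the
running time are thus $\poly(q,1/\eps)$. The oracle for $g$ is needed only to
evaluate candidates.

\smallskip\noindent\textbf{Error Analysis.}
Suppose that the algorithm stops in Step 2. Its false positive rate is
$\beta\le\eps$. Every point of $H$ occurs with label $-1$, so every concept in
$C^+(D)$ equals $-1$ on $H$. The false negative rate of the hypothesis is therefore
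at most $\opt^+$.

Suppose instead that Step 3 is reached. Every point has $\mu$-probability at most
$\tau/\beta\le1/K'$, so Lemma~\ref{lem:decode} applies. Every $f_w\in C^+(D)$ equals
$-1$ throughout the support of $\mu$. Hence \emph{all} members of $C^+(D)$ are
candidates, and all of them pass the test in Step 4. The output has false positive
rate at most $\eps$ and false negative rate at most $\opt^++\eps$.
\end{proof}

\section{Separations from Agnostic Learning}
\label{sec:sep}

An adversary who may corrupt both labels can simply undo our modification. The
separations follow by choosing the functions $g_w$ to be hard.

\subsection{Statistical Query Algorithms}

We use the following form of the orthogonality argument of Blum et
al.~\cite{BFJKMR}. Inner products are taken under the uniform distribution on $X$.

\begin{lemma}\label{lem:sq}
Let $\pi_w:X\to\moo$, for $w\in\{0,1\}^k$, have a Gram matrix of operator norm at most
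$2$, and let $\tau=2^{-k/3}$. Let $D_w$ be the distribution of $(x,\pi_w(x))$ for
uniform $x$. Suppose that an algorithm makes $Q$ queries of tolerance $\tau$ and, on
every $D_w$, attains error at most $1/2-\tau$ with probability at least $2/3$. Then
$Q+1\ge2^{k/3}/3$.
\end{lemma}

\begin{proof}
Every $\psi:X\to[-1,1]$ satisfies $\sum_w\langle\psi,\pi_w\rangle^2\le2$. So at most
$2/\tau^2$ values of $w$ have $|\langle\psi,\pi_w\rangle|\ge\tau$. Fix the coins of
the algorithm. Write each query as $\phi_0(x)+y\phi_1(x)$, and answer it with
$\E\phi_0$. For all but $2(Q+1)/\tau^2$ values of $w$, all these answers are valid
and the output has error above $1/2-\tau$. Averaging over the coins gives
$2(Q+1)/\tau^2\ge(2/3)2^k$.
\end{proof}

\begin{corollary}\label{cor:sq}
For every constant $c>0$ there is a class on $\moo^n$ that is fully reliably
learnable under every distribution by an SQ algorithm in time $\poly(n,1/\eps)$, but
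whose agnostic SQ complexity is $2^{\Omega(n)}$. The lower bound holds even if the
marginal is uniform, $\opt\le n^{-c}$, and the learner only has to reach error
$1/2-2^{-n/3}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the $2^n$ parities $g_w$, with $\delta=n^{-c}$. The
seed is part of the description of the class. Uniform examples labeled by $g_w$ have
$\opt\le\delta$. Now apply Lemma~\ref{lem:sq} with $\pi_w=g_w$.
\end{proof}

Thus this class tolerates unlimited corruption of either single label, but not a
corruption rate of $n^{-c}$ on both. The rate cannot be made negligible, because an
SQ algorithm is unaffected by noise well below its tolerance.

An exponential gap also occurs for majorities, the example studied in~\cite{KT}. The
functions $h_w$ are majorities on subsets of $q^2$ variables, restricted to the domain
$\{(a_i(x))_{i\in I}:x\in X\}$.

\begin{corollary}\label{cor:maj}
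Take $k=\lfloor n/8\rfloor$ and $\delta=1$, with $n$ large. For most seeds, the
majorities $\{h_w\}$ are fully reliably learnable under every distribution by an SQ
algorithm in time $\poly(n,1/\eps)$. Learning them agnostically with
$\eps=1/(4\sqrt q)=1/\poly(n)$ has SQ complexity $2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
For the learner, use Lemma~\ref{lem:maj} in Step 3. For the lower bound, note that
the correlation between majority and parity on $q$ bits has magnitude
\[
2^{1-q}\Big|\sum_{j<q/2}(-1)^j\binom qj\Big|=2^{-q}\binom q{q/2}\ge\frac1{\sqrt{2q}}.
\]
Let $\pi_w=\pm\prod_{i\in S_w}a_i$, with the sign that makes this correlation
positive. Over the seed, $\langle\pi_w,\pi_{w'}\rangle$ has mean zero for $w\ne w'$,
and $\langle\pi_w,h_w\rangle$ has mean at least $1/\sqrt{2q}$. There are at most
$2^{n/4}$ such inner products, each with variance at most $2^{-n}$. With probability
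at least $1-2^{-n/4}$, all of them are within $2^{-n/4}$ of their means. The Gram
matrix then has norm at most $1+2^{k-n/4}\le2$, and on each $D_w$ we have
$\opt+\eps\le1/2-\Omega(1/\sqrt q)$. Apply Lemma~\ref{lem:sq}.
\end{proof}

\subsection{Unrestricted Algorithms}

\begin{corollary}\label{cor:crypto}
Suppose that one-way functions secure against polynomial-size circuits exist. For
every constant $c>0$, some class of polynomial-size circuits is fully reliably
learnable under every distribution by a polynomial-time SQ algorithm, but is not
agnostically learnable by any polynomial-time algorithm. This holds even with a uniform
marginal, $\opt\le n^{-c}$, and target error $1/2-1/\poly(n)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, with $\delta=n^{-c}$, to a pseudorandom function family
$\{g_w\}$~\cite{GGM,HILL}. Given an oracle for an unknown function, run the supposed
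learner on uniform examples and estimate the error of its hypothesis on fresh ones. If
the function is some $g_w$, then $\opt\le\delta$ and the hypothesis has
inverse-polynomial advantage. If the function is uniformly random, the advantage is
negligible. This contradicts pseudorandomness.
\end{proof}

\subsection{Linear Representations}

The algorithm of~\cite{KT} fits a linear function of fixed features, and every one-sided
approximation agrees in sign with its target. The next result shows that such methods
do not capture reliable SQ learning, even approximately.

\begin{corollary}\label{cor:dim}
For large $n$ there is a class $\{f_w\}_{w\in\{0,1\}^n}$ whose distribution-independent
fully reliable SQ complexity is $\poly(n,1/\eps)$ and which has the following property.
For all $d\le2^{n/2}$, all $\Psi:X\to\mathbb R^d$ and all vectors
$\alpha_w\in\mathbb R^d$,
\[
\Pr_{w,x}\big[\sgn\langle\alpha_w,\Psi(x)\rangle\ne f_w(x)\big]\ge\frac12-\frac1n-2^{-n/5},
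\]
where $w$ and $x$ are uniform.
\end{corollary}

\begin{proof}
We may take $d=\lfloor2^{n/2}\rfloor$. The $4^n$ numbers
$\langle\alpha_w,\Psi(x)\rangle$ are quadratic polynomials in $2d2^n$ real variables. By
Warren's bound~\cite{Warren}, they take at most $\exp(O(n2^{1.5n}))$ sign patterns.
Choose all values $g_w(x)$ independently and uniformly. A fixed pattern has error below
$1/2-2^{-n/5}$ against $g$ with probability at most $\exp(-2\cdot2^{1.6n})$. So for some
$g$, no pattern does. Apply Theorem~\ref{thm:main} to this $g$ with $\delta=1/n$.
\end{proof}

This corollary bounds queries and tolerance. Since $g$ is random, the learner runs in
polynomial time only when it is given an oracle for $g$.

\section{Limitations of One-sided Polynomial Approximations}
\label{sec:limits}

\subsection{On Fully Reliable Learning}

To learn a class fully reliably, the method of~\cite{KT} needs both one-sided degrees to
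be small. We show that this already forces small decision tree depth.

\begin{theorem}\label{thm:dt}
Let $f:X\to\moo$, $d_+=\adegp(f)$ and $d_-=\adegn(f)$. Then $f$ has a decision tree of
depth $O\big(d_+^2d_-^2\min\{d_+,d_-\}^2\big)$.
\end{theorem}

\begin{proof}
Assume that $f$ is not constant and, by symmetry, that $d_+\le d_-$. Shifting the two
approximations, and negating the second, gives polynomials $P_+$ and $P_-$ of degrees
$d_+$ and $d_-$ with
\[
P_+\ge\tfrac53,\ \ |P_-|\le\tfrac13\ \text{ on } f^{-1}(1),\qquad
P_-\ge\tfrac53,\ \ |P_+|\le\tfrac13\ \text{ on } f^{-1}(-1).
\]
Given an input $z$ and disjoint blocks of coordinates $A_1,\dots,A_t$, let $z^\xi$, for
$\xi\in\{0,1\}^t$, be $z$ with each block $A_j$ flipped when $\xi_j=1$. Every coordinate of
$z^\xi$ is affine in $\xi$. Applying Fact~\ref{fact:ns} to $P_+(z^\xi)/P_+(z)$ shows that
\begin{equation}\label{eq:and}
\text{if $f(z)=1$ and $f(z^\xi)=-1$ for all $\xi\ne0$, then $t\le c_0d_+^2$.}
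\end{equation}

\noindent\textbf{Small Certificates.}
Consider a subcube on which $f$ is not constant, and let $x$ maximize $P_-$ on it. Then
$f(x)=-1$, and $|P_-|\le P_-(x)$ throughout the subcube. Call a block of free coordinates
\emph{sensitive} if flipping it in $x$ makes $f$ equal to $1$. Take a maximal disjoint
family $A_1,\dots,A_t$ of inclusion-minimal sensitive blocks.

Fact~\ref{fact:ns}, applied to $P_-(x^\xi)/P_-(x)$, gives $t\le c_0d_-^2$. Next, let $z$ be
$x$ with $A_j$ flipped. By minimality, flipping any nonempty subset of $A_j$ in $z$ makes
$f$ equal to $-1$. So \eqref{eq:and}, with singleton blocks, gives $|A_j|\le c_0d_+^2$.

By maximality, every sensitive block meets $S=\bigcup_jA_j$. Fixing the coordinates in $S$
to their values in $x$ therefore forces $f=-1$ within the subcube. We call this partial
assignment a certificate. Its size is at most $c_0^2d_+^2d_-^2$.

\smallskip\noindent\textbf{The Tree.}
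While $f$ is not constant on the current subcube, choose such a certificate and query all
its coordinates. Suppose that after $T$ rounds the subcube still contains an input $z$ with
$f(z)=1$. Let $A_j$ now denote the set of coordinates on which $z$ disagrees with the $j$th
certificate. These sets are disjoint.

Take any nonzero $\xi\in\{0,1\}^T$, and let $j$ be its first nonzero position. Then $z^\xi$
agrees with all the answers received before round $j$, and it satisfies the $j$th
certificate. Hence $f(z^\xi)=-1$. By \eqref{eq:and}, $T\le c_0d_+^2$. The tree thus stops
within $c_0d_+^2+1$ rounds, and its depth is $O(d_+^4d_-^2)$.
\end{proof}

A decision tree of depth $t$ is a polynomial of degree at most $t$. So if both one-sided
degrees are at most $d$ throughout a class, $L_1$ regression~\cite{KKMS} learns the class
agnostically in time $n^{O(d^6)}\poly(1/\eps)$. In particular, constant one-sided degrees
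give polynomial-time agnostic learning, in contrast with Corollary~\ref{cor:sq}.

\subsection{On Halfspaces}

Halfspaces of weight $W$ have one-sided approximate degree $O(\sqrt W)$~\cite{KT}. We show
that this bound is tight until it becomes trivial. Taking $m=n$ below gives degree
$\Omega(n)$ at weight $O(n^2)$.

\begin{theorem}\label{thm:halfspace}
For large $n$ and $2\le m\le n$, there is a halfspace on $4n$ variables, of weight $O(mn)$,
whose positive and negative one-sided approximate degrees are both $\Omega(\sqrt{mn})$.
\end{theorem}

\begin{proof}
We use $0/1$ variables, which changes the weight by a constant factor. Let
$d=\lfloor n/100\rfloor$. Following Sherstov~\cite{SherstovInt,SherstovHardest}, we first
find $z\in\{0,\dots,m-1\}^n$ such that, for each residue $s$, the set
$\{x\in\{0,1\}^n:z\cdot x\equiv s \pmod m\}$ supports a $d$-wise uniform distribution
$\lambda_s$.

Let $\phi_s$ be $m$ times the indicator of this set, and let $\omega=e^{2\pi i/m}$. Then
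$\phi_s(x)=\sum_{r=0}^{m-1}\omega^{r(z\cdot x-s)}$, so its Fourier coefficients satisfy
\[
|\hat\phi_s(S)-\mathbf 1_{S=\emptyset}|\le\sum_{r=1}^{m-1}\prod_{j=1}^n\frac{|1\pm\omega^{rz_j}|}2,
\]
with a minus sign for $j\in S$. For uniform $z$, the factors in each product are independent
and have mean square $1/2$. The right side thus has mean at most $m2^{-n/2}$. At most
$2^{0.15n}$ sets have size at most $2d$. So for some $z$, the left sides sum to at most $1/3$
over all $s$ and all $|S|\le2d$.

Fix this $z$ and a residue $s$. The matrix $M=(\hat\phi_s(S\triangle T))_{|S|,|T|\le d}$ is
within $1/3$ of the identity in the $\ell_1$ operator norm. Hence $c=M^{-1}e_\emptyset$
satisfies $\|c-e_\emptyset\|_1\le1/2$. With $\chi_T$ the parity on $T$, the function
$\lambda_s=2^{-n}\phi_s\sum_Tc_T\chi_T$ is nonnegative. The equation $Mc=e_\emptyset$ says that
it is a $d$-wise uniform distribution.

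Now consider the halfspace $\sgn L$, where $L(x,y)=z\cdot x+mn-m\sum_{j=1}^{3n}y_j$. For an
integer $t\in[-mn,mn]$, draw $x$ from $\lambda_{t\bmod m}$. Then draw $y$ uniformly among the
strings of Hamming weight $(z\cdot x+mn-t)/m$, which is an integer in $[0,3n]$. This ensures
that $L(x,y)=t$.

Let $p$ be a one-sided approximation of $\sgn L$. If $\deg p>d$, we are done. Otherwise,
averaging $p$ over $y$ gives a polynomial of degree at most $\deg p$ in $x$ and the Hamming
weight of $y$, and hence in $x$ and $t$. Its average over $x$ is the same as under the uniform
distribution. So $\E\,p=P(t)$ for a univariate polynomial $P$ of degree at most $\deg p$.
Finally, apply Fact~\ref{fact:ns} on $\xi\in\{0,1\}^{mn}$ to
\[
\frac{1+P(1-|\xi|)}{1+P(1)}\quad\text{in the positive case,}\qquad
\frac{1-P(|\xi|)}{1-P(0)}\quad\text{in the negative case.}
\]
Either way, $mn\le c_0(\deg p)^2$.
\end{proof}

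\subsection{On Trading Degree for Weight}

In the algorithm of~\cite{KT}, degree controls the running time and weight controls the sample
size. For conjunctions, a larger degree permits a smaller weight. For majority, the weight
$2^{\tilde O(\sqrt n)}$ obtained in~\cite{KT} is already optimal, up to logarithmic factors in
the exponent.

\begin{theorem}\label{thm:weight}
Every positive or negative one-sided approximation of $\MAJ_{4m}$, of any degree, has weight
$2^{\Omega(\sqrt m)}$.
\end{theorem}

\begin{proof}
We embed the selector of Krause and Pudl\'ak~\cite{KP} in majority. Let $p$ be a positive
one-sided approximation of weight $W$. Replace the $j$th group of four variables by
$(u_j,\,v_j,\,z_ju_j,\,-z_jv_j)$. This does not increase the weight. The group sums to $2u_j$ if
$z_j=1$ and to $2v_j$ if $z_j=-1$.

For $x\in\moo^m$, choose $z$ uniformly. In each group, set the selected variable to $x_j$ and
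choose the other one uniformly. The expectation $\bar p(x)$ of $p$ is a positive one-sided
approximation of $\MAJ_m$. Each monomial averages either to zero or to
$\pm2^{-|S|}\prod_{j\in S}x_j$ for some set $S$. So deleting all terms of degree at least
$\log_2(6W)$ changes $\bar p$ by at most $1/6$.

The remaining polynomial $p'$ has $|p'+1|\le1/2$ on false inputs and $p'+1\ge3/2$ on true inputs.
Restrict to a subcube of dimension $\lfloor m/2\rfloor+1$ with exactly one true input, and divide
$p'+1$ by its value at that input. Fact~\ref{fact:ns} gives $m/2\le c_0\log_2^2(6W)$. The negative
case is the same, using a subcube of dimension $\lceil m/2\rceil$ with exactly one false input.
\end{proof}

\section{Discussion}

The gap suggested by Kanade and Thaler can be exponential, even for statistical query algorithms,
whereas their technique can exhibit only a quasi-polynomial one. Our learner gains its advantage
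from the fact that an uncorrupted label restricts the \emph{support} of a distribution. That
restriction can identify a concept even when the concept has no useful linear representation.

Our separating classes are built for the purpose, and they use a random seed. It would be
interesting to find a deterministic construction, or a classical concept class with a comparable
gap. We do not determine the complexity of reliably learning all majorities on the full cube to
constant error. Finally, the best exponent in a bound on approximate degree in terms of the larger
one-sided degree lies between $2$, by majority, and $6$, by Theorem~\ref{thm:dt}. What is its
value?

\end{document}
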